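\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\rank}{rank}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Sharp Iteration Complexity and Dimension-free Local Convergence of an Interior Point Algorithm on Semi-definite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictor-corrector interior point algorithm for semi-definite programs (SDPs) of order $n$ is known to reduce the duality gap by a factor $\epsilon$ in $O(\sqrt{n}\log(1/\epsilon))$ iterations. Faster rates have been shown under strict complementarity and further conditions, but only asymptotically. In this paper, we prove that the unmodified algorithm, applied to the homogeneous feasibility model of an arbitrary SDP, needs only
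\[
O\Big((1+\sqrt{d})\log(1/\epsilon)+\sqrt{\Phi\log(1/\epsilon)}\Big)
\]
iterations. Here $d$ is the rank by which a solution fails to be strictly complementary, and $\Phi$ is an explicit log-determinant divergence between this solution and the initial iterate. The hidden constant depends neither on $n$ nor on the data. The local convergence factor is at most $1-c/(1+\sqrt{2d})$ on every SDP, with $c>0$ again independent of the problem. We construct linear semi-definite feasibility problems on which both terms of the bound are attained. In particular, for well-conditioned strictly complementary SDPs and $\log n\lesssim\log(1/\epsilon)\lesssim n$, the worst-case number of iterations is $\Theta(\sqrt{n\log(1/\epsilon)})$. For a damped long-step algorithm, we replace the usual bound $O(n\log(1/\epsilon))$ by $O((1+d)\log(1/\epsilon)+\Phi)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

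Primal-dual path following interior point algorithms are the standard tool for solving semi-definite programs (SDPs) to high accuracy. They are often applied to the homogeneous feasibility model \cite{PS1}, which needs no feasible starting point. This model also covers linear semi-definite feasibility problems (LSDFPs), such as nonstrict linear matrix inequalities. We study the predictor-corrector algorithm of Mizuno, Todd and Ye \cite{MTY} on this model, in the form given in \cite{PS1,Sim}.

Two kinds of results describe the speed of this algorithm. The global one says that $O(\sqrt{n}L)$ iterations reduce the duality gap and the residuals by the factor $\epsilon=e^{-L}$, so that each digit of accuracy is charged $\sqrt{n}$ iterations. The local ones give superlinear convergence under strict complementarity. They require a shrinking neighborhood of the central path \cite{KSS1,LSZ}, a condition on the iterates \cite{PS2}, or the AHO search direction \cite{KSS2,LM}, and they apply from an unspecified iteration onwards. Without strict complementarity, superlinear convergence has recently been obtained for a higher-order algorithm on a reparametrized path, under a regularity condition on its predictor \cite{MST}. For LSDFPs, Sim \cite{Sim} writes the homogeneous feasibility model as a semi-definite linear complementarity problem (SDLCP) with zero right-hand side, and states superlinear convergence under strict complementarity when the initial iterate is dual strictly feasible. We do not use that theorem. We take from \cite{Sim} the reformulation, and the question it raises: how do the initial iterate and the solution determine the speed of the unmodified algorithm?

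In this paper, we answer this question up to a constant factor in the worst case. To a solution of the model we attach its complementarity defect $d$, which vanishes when the solution is strictly complementary, and its divergence $\Phi$ from the initial iterate. The latter is at most $(n+1)\log\chi$, where $\chi$ is the ratio of the largest to the smallest positive eigenvalue of the solution, measured relative to the initial iterate. Theorem \ref{thm:main} bounds the number of iterations by
\[
O\big((1+\sqrt{d})L+\sqrt{\Phi L}\big).
\]
No strict feasibility, strict complementarity or nondegeneracy is assumed, and no error bound constant or singularity degree enters. The zero solution gives back the classical bound. The theorem also gives a local linear rate that depends on $d$ alone. Theorem \ref{thm:long} is a counterpart for a damped long-step algorithm. Theorem \ref{thm:lower} shows that the terms $\sqrt{d}L$ and $\sqrt{\Phi L}$ are both attained, already on LSDFPs with the initial iterates of \cite{Sim}. Under strict complementarity, the worst-case complexity is $\Theta(\sqrt{nL\log\chi})$ over the whole range $\log(n\chi)\lesssim L\lesssim n\log\chi$.

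The closest earlier results are as follows. For monotone linear complementarity problems, Monteiro and Wright \cite{MW} bound the asymptotic rate through the number of degenerate indices. For minimizing a self-concordant function $f$, Dvurechensky and Nesterov \cite{DN} show that path following needs about $\sqrt{f(x_0)-\min f}$ iterations, up to the square root of a logarithm. Our term $\sqrt{\Phi L}$ has this shape. Their result needs a minimizer in the interior of the domain, whereas the barrier is infinite at the solutions considered here. Counting iterations by a curvature integral goes back to Sonnevend, Stoer and Zhao \cite{SSZ,ZS}. For linear programs, this integral is bounded in \cite{MT} by $O(n^{3.5})$ times the logarithm of a condition number of the constraint matrix. For SDPs, it is related in \cite{KOT} to the iteration count as the neighborhood shrinks to the path. Our main new tool, Proposition \ref{prop:energy}, bounds the integral in terms of the two endpoints of the path alone. It combines the constant speed of the primal-dual central path (compare \cite{NT}) with a potential function of the type of Tsuchiya's local potential \cite{Tsuchiya}. Our lower bounds use repeated constraints, as in \cite{DNT}, and count line segments, as in \cite{ABGJ}.

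Section \ref{sec:model} introduces the model and the quantities $d$ and $\Phi$. Section \ref{sec:path} bounds the curvature of the central path, and Section \ref{sec:alg} derives the iteration bounds. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} concludes. The long-step result is proved in the appendix.

\subsection{Notations}

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The symmetric and skew-symmetric parts of a square matrix $B$ are $\sym B$ and $\skw B$. Its eigenvalues satisfy
\begin{equation}\label{eq:trace}
\sum_i\lambda_i(B)^2=\Tr(B^2)=\|\sym B\|_F^2-\|\skw B\|_F^2 .
\end{equation}
A pair of symmetric matrices is written $Z=(X,Y)$, and likewise $Z_k$, $Z^*$ and $\Delta Z$. Throughout, $L=\log(1/\epsilon)\ge1$. \emph{The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the fixed parameters of the algorithm, and never on the problem, its size, or the initial iterate.}

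\section{A Semi-definite Program and its Homogeneous Feasibility Model}\label{sec:model}

Let $C,A_1,\ldots,A_m\in S^n$ and $b\in\Re^m$, with the $A_i$ linearly independent. Consider the primal-dual SDP pair
\begin{align*}
&\min\{\Tr(CX)\ ;\ \Tr(A_iX)=b_i,\ i=1,\ldots,m,\ X\in S^n_+\},\\
&\max\{b^Ty\ ;\ \textstyle\sum_iy_iA_i+Y=C,\ Y\in S^n_+\}.
\end{align*}
It is an LSDFP when $C=0$. Its homogeneous feasibility model \cite{PS1} asks for $X,Y\in S^n_+$, $\tau,\kappa\ge0$ and $y\in\Re^m$ with
\begin{equation}\label{eq:model}
\Tr(A_iX)=b_i\tau\ \ (i=1,\ldots,m),\qquad \sum_iy_iA_i+Y=\tau C,\qquad \kappa=b^Ty-\Tr(CX).
\end{equation}
A solution with $\tau>0$ yields optimal solutions with zero duality gap, and one with $\kappa>0$ yields a certificate of infeasibility.

Following \cite{Sim}, put $N=n+1$ and let $\M\subset S^N\times S^N$ consist of the pairs
\[
\left(\begin{bmatrix}X&0\\0&\tau\end{bmatrix},\begin{bmatrix}Y&v\\v^T&\kappa\end{bmatrix}\right),\qquad v\in\Re^n,
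\]
for which the linear equations (\ref{eq:model}) hold with some $y$. These equations give $\Tr(XY)+\tau\kappa=0$. Moreover, $(X,\tau)$ ranges over a space of dimension $n(n+1)/2+1-m$, while $y$ and $v$ are free. From now on, except in Section \ref{sec:lower}, $X$ and $Y$ denote the matrices of order $N$. We have shown that
\begin{equation}\label{eq:M}
\dim\M=N(N+1)/2,\qquad \Tr(XY)=0\quad\text{for all }(X,Y)\in\M .
\end{equation}
A \emph{solution} is a pair $Z^*\in\M\cap(S^N_+\times S^N_+)$. It satisfies $X^*Y^*=0$, so that we are solving an SDLCP with zero right-hand side. Our upper bounds use nothing about $\M$ except (\ref{eq:M}).

Let $Z_0\in S^N_{++}\times S^N_{++}$ be the initial iterate. By homogeneity, we may assume $\Tr(X_0Y_0)=N$. The interior points whose residuals are $\mu>0$ times those of $Z_0$ form the set
\[
\cF(\mu):=(\M+\mu Z_0)\cap(S^N_{++}\times S^N_{++}).
\]

\begin{definition}\label{def:phi}
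Let $Z^*$ be a solution and $r=\rank X^*+\rank Y^*$. Let $\lambda_1,\ldots,\lambda_r$ be the positive eigenvalues of $X^*Y_0$ together with those of $Y^*X_0$. The defect, divergence and condition number of $Z^*$ are
\[
d:=N-r,\qquad \Phi:=r\log\Big(\frac1r\sum_{i=1}^r\lambda_i\Big)-\sum_{i=1}^r\log\lambda_i,\qquad \chi:=\frac{\max_i\lambda_i}{\min_i\lambda_i}.
\]
For $Z^*=0$, we put $d=N$, $\Phi=0$ and $\chi=1$.
\end{definition}

\begin{remark}
We have $d=0$ if and only if $X^*+Y^*\in S^N_{++}$. If $X_0=Y_0=I$, the $\lambda_i$ are the positive eigenvalues of $X^*+Y^*$. In general,
\[
0\le\Phi=\min_{t>0}\sum_i\big(t\lambda_i-1-\log(t\lambda_i)\big)\le r\log\chi .
\]
For a warm start with all $|\lambda_i-1|\le1/2$, this gives $\Phi\le\sum_i(\lambda_i-1)^2$, whatever the size of the problem.
\end{remark}

Given matrices $U_1,U_2$ with $N$ rows, each of full column rank, define
\begin{equation}\label{eq:Psi}
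\Gamma(Z,\mu):=\mu^{-1}\Diag(U_1^TYU_1,\ U_2^TXU_2),\qquad \Psi(Z,\mu):=\log\det\Gamma(Z,\mu).
\end{equation}
Empty blocks are omitted. We call $\Psi$ \emph{the potential of $Z^*$} when $X^*=U_1U_1^T$ and $Y^*=U_2U_2^T$. In this case, the eigenvalues of $\Gamma(Z_0,1)$ are $\lambda_1,\ldots,\lambda_r$.

\begin{lemma}\label{lem:pot}
For the potential of a solution and every $Z\in\cF(\mu)$,
\[
\Tr\Gamma(Z,\mu)=\Tr\Gamma(Z_0,1),\qquad \Psi(Z,\mu)\le\Psi(Z_0,1)+\Phi .
\]
\end{lemma}
\begin{proof}
Both $Z^*$ and $Z-\mu Z_0$ lie in $\M$. Polarizing (\ref{eq:M}) gives
\[
\Tr(X^*(Y-\mu Y_0))+\Tr(Y^*(X-\mu X_0))=0,
\]
which is the first claim. By the arithmetic-geometric mean inequality, $\Psi(Z,\mu)\le r\log(\sum_i\lambda_i/r)=\Psi(Z_0,1)+\Phi$.
\end{proof}

\section{Curvature of the Infeasible Central Path}\label{sec:path}

By \cite{KSH}, a monotone affine subspace of $S^N\times S^N$ of dimension $N(N+1)/2$ that contains a positive definite pair contains, for each $\mu>0$, exactly one positive definite pair with $XY=\mu I$. The space $\M+\mu Z_0$ is monotone by (\ref{eq:M}) and contains $\mu Z_0$. Hence there is a unique
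\[
Z(\mu)=(X(\mu),Y(\mu))\in\cF(\mu)\quad\text{with}\quad X(\mu)Y(\mu)=\mu I .
\]
This is the infeasible central path. It is smooth by the implicit function theorem, because $\Delta Y+\mu X^{-1}\Delta XX^{-1}=0$ and $\Tr(\Delta X\Delta Y)=0$ force $\Delta Z=0$. Differentiating $Z(\mu)-\mu Z_0\in\M$ gives
\begin{equation}\label{eq:deriv}
Z(\mu)-\mu Z'(\mu)\in\M,\qquad Z''(\mu)\in\M .
\end{equation}
Define $H=H(\mu)\in S^N$ by the first of the equations
\begin{equation}\label{eq:H}
\mu X'=X^{1/2}HX^{1/2},\qquad \mu Y'=Y^{1/2}(I-H)Y^{1/2}.
\end{equation}
The second then follows from $Y=\mu X^{-1}$. We measure curvature by
\[
h(\mu):=\|H-H^2\|_F,\qquad \rho(\mu):=\sqrt{1+4h(\mu)}\ \ge1 .
\]

A \emph{scaling} is a change of variables $(X,Y,\mu)\mapsto(aQXQ^T,\,aQ^{-T}YQ^{-1},\,a^2\mu)$ with $a>0$ and $Q$ nonsingular. It preserves (\ref{eq:M}), (\ref{eq:deriv}), and the eigenvalues of $XY/\mu$. It also preserves $\rho$, since $H$ is similar to $\mu X^{-1}X'$.

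\begin{lemma}\label{lem:rho}
Along the central path, the following hold.
\begin{enumerate}[(a)]
\item $\|I-2H\|_2$, $\|H\|_2$ and $\|I-H\|_2$ are at most $\rho$.
\item $(\rho-1)^2\le2(N-\|I-2H\|_*)$.
\item $1/\rho$ is a Lipschitz function of $\log\mu$ with constant $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $(I-2H)^2=I-4(H-H^2)$, so $\|I-2H\|_2\le\rho$. The other two norms are at most $(1+\rho)/2$.

(b) By (\ref{eq:M}), (\ref{eq:deriv}) and (\ref{eq:H}), $\Tr(H-H^2)=0$. The singular values $s_i$ of $I-2H$ therefore satisfy $\sum_is_i^2=N$, and
\[
u^2:=\sum_i(1-s_i)^2=2(N-\|I-2H\|_*).
\]
Now $4h$ is the Euclidean norm of the vector with entries $1-s_i^2=2(1-s_i)-(1-s_i)^2$. Hence $4h\le2u+u^2$, that is, $\rho\le1+u$.

(c) Scale so that $\mu=1$ and $X=Y=I$ at the point considered. There $X'=H$ and $Y'=I-H$, and differentiating $XY=\mu I$ twice gives $X''+Y''=-2(H-H^2)$. Differentiating $H=\mu X^{-1/2}X'X^{-1/2}$ gives
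\[
H'=H-H^2+X''=\tfrac12(X''-Y'').
\]
As $\Tr(X''Y'')=0$, we get $\|H'\|_F=\frac12\|X''+Y''\|_F=h$. The derivative of $H-H^2$ is $\sym((I-2H)H')$, which has norm at most $\rho h$ by (a). Thus the locally Lipschitz function $h$ satisfies $|\mu h'|\le\rho h$ almost everywhere, and
$|\mu(1/\rho)'|=2|\mu h'|/\rho^3\le2h/\rho^2\le1/2$.
\end{proof}

The next proposition shows that the path can only bend at the cost of an increase in the potential.

\begin{proposition}\label{prop:energy}
Let $U_1,U_2$ in (\ref{eq:Psi}) be any matrices of full column rank, with $r$ columns in total, and let $\psi(\mu)=\Psi(Z(\mu),\mu)$. Then
\[
\mathcal{E}(\epsilon):=\int_\epsilon^1(\rho(\mu)-1)^2\,\frac{d\mu}{\mu}\ \le\ 2(N-r)L+4\big(\psi(\epsilon)-\psi(1)\big).
\]
\end{proposition}
\begin{proof}
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the ranges of $Y(\mu)^{1/2}U_1$ and $X(\mu)^{1/2}U_2$. By (\ref{eq:H}),
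\[
\mu\psi'=\Tr(\Pi_1(I-H))+\Tr(\Pi_2H)-r=\tfrac12\Tr\big((\Pi_1-\Pi_2)(I-2H)\big)-\tfrac r2 .
\]
Since $\|\Pi_1-\Pi_2\|_2\le1$, we have $2\mu\psi'\le\|I-2H\|_*-r$. Lemma \ref{lem:rho}(b) now gives $(\rho-1)^2\le2(N-r)-4\mu\psi'$, and it remains to integrate.
\end{proof}

If $X_0Y_0=I$, then $Z(1)=Z_0$, and Lemma \ref{lem:pot} turns this into $\mathcal{E}(\epsilon)\le2dL+4\Phi$ for every solution.

\section{Infeasible Interior Point Algorithms on the Homogeneous Feasibility Model}\label{sec:alg}

For $0<\beta<1/2$, the narrow neighborhood of the central path is
\[
\cN(\beta,\mu):=\{Z\in\cF(\mu)\ ;\ \Tr(XY)=N\mu,\ \|Y^{1/2}XY^{1/2}-\mu I\|_F\le\beta\mu\}.
\]
At a point $Z\in\cF(\mu)$ with $\Tr(XY)=N\mu$, search directions are obtained from
\begin{equation}\label{eq:newton}
\sym\big(P(X\Delta Y+\Delta XY+XY-\sigma\mu I)P^{-1}\big)=0,\qquad \Delta Z+(1-\sigma)Z\in\M ,
\end{equation}
where $\sigma\in[0,1]$ and $P$ is nonsingular. This is the Monteiro--Zhang family \cite{Monteiro,MZ}. The choices $P=Y^{1/2}$ and $P=X^{-1/2}$ give the two HKM directions, $P=I$ gives the AHO direction, and a $P$ with $PXP^T=P^{-T}YP^{-1}$ gives the NT direction. The trace of the first equation gives $\Tr(X\Delta Y+\Delta XY)=-(1-\sigma)N\mu$. The second relation and (\ref{eq:M}) then give $\Tr(\Delta X\Delta Y)=0$. Hence, with $\mu_\alpha:=(1-\alpha+\alpha\sigma)\mu$,
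\begin{equation}\label{eq:linear}
Z+\alpha\Delta Z\in\M+\mu_\alpha Z_0,\qquad \Tr\big((X+\alpha\Delta X)(Y+\alpha\Delta Y)\big)=N\mu_\alpha .
\end{equation}

\begin{algorithm}\label{alg:pc} (See \cite{PS1} and Algorithms 4.1, 4.2 of \cite{Sim})
Fix $0<\beta_1<\beta_2<1/2$. Let $Z_0\in\cN(\beta_1,1)$ and $\mu_0=1$. For $k=0,1,\ldots$, put $Z=Z_k$, $\mu=\mu_k$ and do the following.
\begin{description}
\item[($a1$) {[Predictor Step]}] Solve (\ref{eq:newton}) with $\sigma=0$. Let
\begin{gather*}
\delta=\frac{1}{\mu}\|Y^{1/2}\Delta X\Delta YY^{-1/2}\|_F,\qquad \alpha_1=\frac{2}{\sqrt{1+4\delta/(\beta_2-\beta_1)}+1},\\
\alpha_2=\sup\{\tilde\alpha\in[0,1)\ ;\ Z+\alpha\Delta Z\in\cN(\beta_2,(1-\alpha)\mu)\ \text{ for all }\alpha\in[0,\tilde\alpha]\}.
\end{gather*}
Choose any $\bar\alpha_k$ with $\min\{\alpha_1,\alpha_2\}\le\bar\alpha_k\le\alpha_2$. Set $\bar Z=Z+\bar\alpha_k\Delta Z$ and $\mu_{k+1}=(1-\bar\alpha_k)\mu$. If $\mu_{k+1}=0$, stop with the solution $\bar Z$.
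\item[($a2$) {[Corrector Step]}] Solve (\ref{eq:newton}) at $(\bar Z,\mu_{k+1})$ with $\sigma=1$, and set $Z_{k+1}=\bar Z+\Delta Z$.
\end{description}
\end{algorithm}

As usual, the parameters are chosen so that the corrector step gives $Z_{k+1}\in\cN(\beta_1,\mu_{k+1})$; see Remark \ref{rem:param}. We use no other property of this step. We write $K(\epsilon)$ for the least $k$ with $\mu_k\le\epsilon$.

A point of $\cN(\beta,\mu)$ can be scaled so that
\begin{equation}\label{eq:frame}
\mu=1,\qquad Y=I,\qquad X=I+E,\qquad\|E\|_F\le\beta .
\end{equation}
Scaling preserves (\ref{eq:newton}), with a different $P$. We need two standard estimates, the second of which is of the kind used in \cite{Monteiro}.

\begin{lemma}\label{lem:basic}
Let $Z\in\cN(\beta,\mu)$ be scaled as in (\ref{eq:frame}).
\begin{enumerate}[(a)]
\item The scaled central point is $(W^{-1},W)$, where $\|W-I\|_F\le\beta/(1-\beta)<1$.
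\item System (\ref{eq:newton}) has a unique solution. With $R:=X\Delta Y+\Delta X+X-\sigma I$, both $\|R\|_F$ and $\|\Delta X+\Delta Y+X-\sigma I\|_F$ are at most $\sqrt2\beta\|\Delta Y\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $Z-Z(\mu)\in\M$, we have $\Tr((I+E-W^{-1})(I-W))=0$. With $s=\|W-I\|_F$, this gives
\[
\frac{s^2}{1+s}\le\Tr(W+W^{-1}-2I)=\Tr(E(I-W))\le\beta s .
\]

(b) The matrix $R$ is similar to a skew-symmetric matrix, so $\Tr(R^2)\le0$. By (\ref{eq:trace}),
\[
\|\sym R\|_F\le\|\skw R\|_F=\|\skw(E\Delta Y)\|_F .
\]
Both bounds follow, because $\Delta X+\Delta Y+X-\sigma I=\sym R-\sym(E\Delta Y)$. For a solution of the associated homogeneous linear system, the same argument gives $\|\Delta X+\Delta Y\|_F\le\sqrt2\beta\|\Delta Y\|_2$. As $\Tr(\Delta X\Delta Y)=0$ and $\sqrt2\beta<1$, that solution is zero. The system is square by (\ref{eq:M}), so it is uniquely solvable.
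\end{proof}

\begin{remark}\label{rem:param}
For the HKM directions, the corrector step returns to $\cN(\beta_1,\mu_{k+1})$ whenever $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1$ \cite{PS1,PS2}. For arbitrary $P$, one may take $\beta_1=0.22$ and $\beta_2=0.25$. Indeed, Lemma \ref{lem:basic}(b) with $\sigma=1$ gives $\xi:=\|\Delta X+\Delta Y\|_F\le\beta_2/(1-\sqrt2\beta_2)<0.39$. The new matrices are then positive definite, and their product differs from $I$ by $R+\Delta X\Delta Y$, which has norm at most $\sqrt2\beta_2\xi+\xi^2/2<0.22$.
\end{remark}

\begin{remark}
If $Z_0$ and the matrices $P$ are block diagonal, then by uniqueness so are all iterates, and Algorithm \ref{alg:pc} is the usual algorithm on (\ref{eq:model}). If some solution has $\tau^*>0$, Lemma \ref{lem:pot} gives $\tau^*\kappa_k\le\mu_k\sum_i\lambda_i$. Hence $\tau_k\ge(1-\beta_1)\tau^*/\sum_i\lambda_i$, and $\mu_k$ also controls the duality gap and the residuals of the original SDP pair.
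\end{remark}

\subsection{Iteration Complexity and Local Convergence}

We first show that the curvature of the path controls the step length everywhere in the neighborhood, whose size is fixed.

\begin{proposition}\label{prop:step}
There is a constant $c\in(0,1/2]$, depending only on $\beta_1$ and $\beta_2$, such that $\bar\alpha_k\ge c/\rho(\mu_k)$ for all $k$.
\end{proposition}
\begin{proof}
Scale $Z_k$ as in (\ref{eq:frame}), so that $\delta=\|\Delta X\Delta Y\|_F$. Let $Z'$, $H$ and $\rho$ refer to the scaled central point $Z^c=(W^{-1},W)$. By (\ref{eq:H}),
\[
X'=W^{-1/2}HW^{-1/2},\qquad Y'=W^{1/2}(I-H)W^{1/2}.
\]
Lemma \ref{lem:basic}(a) gives $\|W^{\pm1/2}-I\|_F=O(1)$. So, by Lemma \ref{lem:rho}(a),
\begin{equation}\label{eq:tangent}
\|X'-H\|_F+\|Y'-(I-H)\|_F=O(\rho).
\end{equation}
The pair
\[
(F,G):=\Delta Z+Z'=(Z+\Delta Z)-(Z-Z^c)-(Z^c-Z')
\]
lies in $\M$. Hence $\xi:=\|F+G\|_F$ is at least $\|F\|_F$ and at least $\|G\|_F$. In particular, $\|\Delta Y\|_2\le\xi+O(\rho)$. We have
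\[
F+G=(\Delta X+\Delta Y+X)-E+(X'+Y'-I),
\]
so Lemma \ref{lem:basic}(b) and (\ref{eq:tangent}) give $\xi\le\sqrt2\beta_1\xi+O(\rho)$. Thus $\xi=O(\rho)$, and
\[
\|\Delta X+H\|_F+\|\Delta Y+I-H\|_F=O(\rho).
\]
It follows that $\|\Delta X\|_2$, $\|\Delta Y\|_2$ and $\|R\|_F$ are $O(\rho)$. Moreover,
\[
\Delta X\Delta Y=(\Delta X+H)\Delta Y-H(\Delta Y+I-H)+(H-H^2),
\]
so $\delta=O(\rho^2)$ and $\alpha_1=\Omega(1/\rho)$.

To bound $\alpha_2$, we use the identity
\[
(X+\alpha\Delta X)(I+\alpha\Delta Y)-(1-\alpha)I=(1-\alpha)E+\alpha R+\alpha^2\Delta X\Delta Y .
\]
Let $\alpha\le c/\rho$ with $c$ small. Then both factors on the left are positive definite, and the right-hand side has Frobenius norm at most $(1-\alpha)\beta_1+O(c)\le(1-\alpha)\beta_2$. By (\ref{eq:trace}) and (\ref{eq:linear}), $\alpha_2\ge c/\rho$.
\end{proof}

The following lemma takes care of initial iterates that are not exactly centered.

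\begin{lemma}\label{lem:start}
If $Z_0\in\cN(\beta_1,1)$, then $\mathcal{E}(\epsilon)\le2dL+O(1+\Phi)$ for every solution.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:energy} and Lemma \ref{lem:pot}, it suffices to show that $\Psi(Z_0,1)-\psi(1)\le O(1+\Phi)$. This is trivial for $Z^*=0$. Otherwise, multiply $Z^*$ by a scalar so that $\Gamma_0:=\Gamma(Z_0,1)$ has trace $r$, and write
\[
\Gamma(Z(1),1)=\Gamma_0^{1/2}(I+F)\Gamma_0^{1/2}.
\]
Each diagonal block of $I+F$ has the form $Q^TBQ$, where $Q^TQ=I$ and $B$ is $Y_0^{-1/2}Y(1)Y_0^{-1/2}$ or $X_0^{-1/2}X(1)X_0^{-1/2}$. In the notation of Lemma \ref{lem:basic}, these two matrices have the eigenvalues of $W$ and of $(I+E)^{-1/2}W^{-1}(I+E)^{-1/2}$. Hence $\|F\|_F=O(1)$, and the eigenvalues of $I+F$ are $\Omega(1)$. Lemma \ref{lem:pot} gives $\Tr(F\Gamma_0)=0$. With $s=\|\Gamma_0-I\|_F$, we obtain
\[
\Psi(Z_0,1)-\psi(1)=-\log\det(I+F)\le-\Tr F+O(1)=\Tr(F(\Gamma_0-I))+O(1)\le O(1+s).
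\]
Finally, $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max\{1,\lambda\})$ for $\lambda>0$. Therefore $\Phi\ge s^2/(2+2s)\ge(s-1)/2$.
\end{proof}

We now come to the main result of the paper.

\begin{theorem}\label{thm:main}
Apply Algorithm \ref{alg:pc} to the homogeneous feasibility model of any SDP. Let $Z^*$ be any solution, with defect $d$ and divergence $\Phi$, and let $c$ be the constant of Proposition \ref{prop:step}.
\begin{enumerate}[(a)]
\item For every $L=\log(1/\epsilon)\ge1$,
\[
K(\epsilon)=O\big((1+\sqrt d)L+\sqrt{\Phi L}\big).
\]
\item Unless the algorithm stops with an exact solution,
\[
\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le1-\frac{c}{1+\sqrt{2d}} .
\]
\item If $d=0$, the sum of $1/\bar\alpha_k$ over all $k$ with $\bar\alpha_k<c/2$ is $O(1+\Phi)$. In particular, all but $O(1+\Phi)$ iterations of the entire run satisfy $\mu_{k+1}\le(1-c/2)\mu_k$.
\end{enumerate}
\end{theorem}
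\begin{proof}
Regard $\rho$ as a function of $t=\log(1/\mu)$. Put $t_k=\log(1/\mu_k)$, let $\rho_k$ be the value of $\rho$ at $t_k$, and let $J_k=[t_k,t_k+c/\rho_k]$. By Proposition \ref{prop:step}, $t_{k+1}-t_k\ge\bar\alpha_k\ge c/\rho_k$, so $J_k\subset[t_k,t_{k+1}]$. By Lemma \ref{lem:rho}(c), $\rho\ge4\rho_k/5$ on $J_k$.

(a) For $k\le K(\epsilon)-2$, the interval $J_k$ lies in $[0,L]$, and $\int_{J_k}\rho\,dt\ge4c/5$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:count}
\frac{4c}{5}\big(K(\epsilon)-1\big)\le\int_0^L\rho\,dt\le L+\sqrt{L\,\mathcal{E}(\epsilon)} .
\end{equation}
Now apply Lemma \ref{lem:start}.

(b) The central path is semi-algebraic, and hence so is $\rho$ as a function of $\mu$. It is bounded by Lemma \ref{lem:rho}(b), so it has a limit $\rho_\infty$ as $\mu\to0$. Dividing the bound of Lemma \ref{lem:start} by $L$ and letting $L\to\infty$ gives $(\rho_\infty-1)^2\le2d$. Since $\mu_k\to0$ by (a), the claim follows from Proposition \ref{prop:step}.

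(c) If $\bar\alpha_k<c/2$, then $\rho_k>2$, so $\rho-1\ge0.3\rho_k$ on $J_k$. Hence
\[
\int_{J_k}(\rho-1)^2\,dt\ge0.09\,c\rho_k\ge0.09\,c^2/\bar\alpha_k .
\]
By Lemma \ref{lem:start} with $d=0$, these integrals add up to $O(1+\Phi)$.
\end{proof}

\begin{remark}\label{rem:endpoint}
There is also a bound that refers to no solution. Let $x_1,\ldots,x_N$ be the eigenvalues of $X(1)^{-1}X(\epsilon)$. Then
\[
K(\epsilon)=O\big(L+\sqrt{DL}\big),\qquad D:=-\sum_{i=1}^N\log\max\{x_i,\epsilon/x_i\}\le NL/2 .
\]
To see this, scale so that $X(1)=Y(1)=I$, and take an orthonormal eigenbasis of $X(\epsilon)$. Put the vectors with $x_i\ge\sqrt\epsilon$ into $U_1$ and the others into $U_2$. Then $r=N$, $\psi(1)=0$ and $\psi(\epsilon)=D$, so Proposition \ref{prop:energy} and (\ref{eq:count}) give the claim. Thus the classical bound can be attained for large $N$ only if a constant fraction of the complementary pairs $(x_i,\epsilon/x_i)$ have both members smaller than a fixed power of $\epsilon$.
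\end{remark}

\subsection{A Long-step Algorithm}

In a wide neighborhood of the central path, the standard bound for the NT direction is $O(NL)$ \cite{MZ}. The potential also separates $N$ from $L$ in this setting, provided that each step goes at most a fixed fraction of the way to the boundary.

\begin{algorithm}\label{alg:long}
Fix $\sigma,\gamma\in(0,1)$ and $\theta\in(0,1/2]$. Let $X_0Y_0=I$ and $\mu_0=1$. For $k=0,1,\ldots$, put $Z=Z_k$, $\mu=\mu_k$ and do the following.
\begin{description}
\item[($a1$)] Solve (\ref{eq:newton}) for the NT direction. Let $\alpha_{\max}$ be the largest $\alpha\le1$ with $Z+\alpha\Delta Z\in S^N_+\times S^N_+$.
\item[($a2$)] Let $\bar\alpha$ be the largest number in $[0,\theta\alpha_{\max}]$ such that the eigenvalues of $(X+\alpha\Delta X)(Y+\alpha\Delta Y)$ lie in $[\gamma\mu_\alpha,\mu_\alpha/\gamma]$ for all $\alpha\in[0,\bar\alpha]$. Set $Z_{k+1}=Z+\bar\alpha\Delta Z$ and $\mu_{k+1}=\mu_{\bar\alpha}$.
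\end{description}
\end{algorithm}

\begin{theorem}\label{thm:long}
There is $\theta_0>0$, depending only on $\sigma$ and $\gamma$, with the following property. If $\theta\le\theta_0$, then for every SDP and every solution of its model, Algorithm \ref{alg:long} reaches $\mu_k\le\epsilon$ within
$O\big(\theta^{-1}((1+d)L+\Phi)\big)$ iterations.
\end{theorem}

The proof is given in the appendix.

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:long} also hold for the feasible versions of the two algorithms on a strictly feasible SDP pair. In that case, take $N=n$, let $\M$ be the space of feasible directions, replace $\M+\mu Z_0$ by $\M+Z_0$, and require $\Delta Z\in\M$ in (\ref{eq:newton}). For an optimal pair $Z^*$, the relation $Z-Z^*\in\M$ gives $\Tr\Gamma(Z,\mu)=n$ whenever $\Tr(XY)=n\mu$, which replaces the first claim of Lemma \ref{lem:pot}. The pairs $Z'$, $Z''$, $Z-Z(\mu)$ and $\Delta Z+\mu Z'$ all lie in $\M$. This gives $\Tr(H-H^2)=0$ and the other orthogonality relations used in the proofs, which are otherwise unchanged.
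\end{remark}

\section{Lower Bounds on Linear Semi-definite Feasibility Problems}\label{sec:lower}

In this section, $X$ and $Y$ again denote the blocks of order $n$ in (\ref{eq:model}). Fix positive integers $p,q,\ell$ and a number $a\in\{0,2^{-\ell-3}\}$. Put $n=2p(q+1)$ and $e_j=2^{-2-(\ell+2)(j-1)}$. Let $\cL\subset S^n$ be the space of block diagonal matrices whose $j$th block, $j=1,\ldots,p$, is
\begin{equation}\label{eq:block}
\Diag\left(\begin{bmatrix}w_j&e_j(u_j-aw_j)\\e_j(u_j-aw_j)&x_j\end{bmatrix},\ u_jI_q,\ w_jI_q\right),\qquad (w_j,u_j,x_j)\in\Re^3 .
\end{equation}
Let $X^*$ be the diagonal matrix with ones in the positions of $x_1,\ldots,x_p$ and zeros elsewhere. Our LSDFP has $C=0$, a basis $A_1,\ldots,A_{3p}$ of $\cL$, and $b_i=\Tr(A_iX^*)$.

The space $\cL$ contains positive definite matrices. Let $Y_0$ minimize $\Tr Y-\log\det Y$ over them, and put $X_0=Y_0^{-1}$ and $\tau_0=\kappa_0=1$. This initial iterate is centered and dual strictly feasible, as required in \cite{Sim}. By optimality, $X_0-I\perp\cL$.

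\begin{lemma}\label{lem:example}
On the central path, put $z=\tau/\mu=1/\kappa$, $v_j=u_j/w_j$ and $\zeta_j=ze_j^2$.
\begin{enumerate}[(a)]
\item $x_j-e_j^2w_j(v_j-a)^2=1/z$, $\ 1<w_j<2$ and $a<v_j<1/w_j$.
\item If $v_j\le1/4$, then $\zeta_jv_j^2\ge q/8$. If $v_j\ge2a$, then $\zeta_jv_j^2<q$.
\item At $\mu=1$, all $v_j>1/4$. For every $\mu$, $z\ge1/(2\mu)$.
\item If $a>0$, the model has a solution with $d=0$ and $\chi\le2^{\ell+7}$. If $a=0$, it has a solution with $d=pq$ and $\chi\le16$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear equations of the path say that $Y\in\cL$, that $X-\mu X_0-(\tau-\mu)X^*\perp\cL$, and that
\begin{equation}\label{eq:kappa}
\kappa+\Tr(X^*Y)=\mu\big(1+\Tr(X^*Y_0)\big).
\end{equation}
Since $X=\mu Y^{-1}$, the matrix $Y$ is a stationary point of $\Tr Y+(z-1)\Tr(X^*Y)-\log\det Y$ on $\cL$. This function is a sum over the blocks. Drop the index $j$ and use the variables $w$, $v$ and $g=x-e^2w(v-a)^2$. One block contributes
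\[
(q+1)w+qwv+zg+\zeta w(v-a)^2-(2q+1)\log w-q\log v-\log g .
\]
Its stationarity conditions are equivalent to $g=1/z$ and
\begin{equation}\label{eq:foc}
2\zeta v(v-a)=q(1/w-v),\qquad (q+1)(1-1/w)=\zeta(v^2-a^2).
\end{equation}

(a) If $v\le a$, then (\ref{eq:foc}) gives both $1/w\le v<1$ and $w\le1$, which is impossible. So $v>a$, and (\ref{eq:foc}) gives $w>1$ and $v<1/w$. Also $(q+1)(1-1/w)\le2\zeta v(v-a)<q/w$, whence $w<2$.

(b) Use the first equation of (\ref{eq:foc}). If $v\le1/4$, then $2\zeta v^2\ge q(1/2-1/4)$. If $v\ge2a$, then $\zeta v^2\le2\zeta v(v-a)<q$.

(c) At $\mu=1$ we have $z=1$ and $\zeta_j\le1/16$, so (b) forces $v_j>1/4$. There (a) gives $1\le x_j\le2$. As $x_j\ge1/z$ for every $\mu$, (\ref{eq:kappa}) yields $(p+1)/z\le\mu(2p+1)$.

(d) By (a) and (c), the blocks of $Y_0$ have $w_j,x_j\in[1,2]$, $u_j\in[1/4,1]$, and off-diagonal entries in $[0,1/4]$. Hence the eigenvalues of $Y_0$ and $X_0$ lie in $[1/4,4]$. Let $Y^*\in\cL$ have $(w_j,u_j,x_j)=(1,a,0)$ for all $j$. Then $X^*$, $Y^*$, $\tau^*=1$, $\kappa^*=0$ is a solution with the stated defect. Its numbers $\lambda_i$ lie in $[a/4,4]$ if $a>0$, and in $[1/4,4]$ if $a=0$.
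\end{proof}

Our lower bound applies to every method that follows the path by line segments, whatever its directions and step lengths. For $\Lambda\ge1$, a \emph{$\Lambda$-tracking polygon} is a continuous piecewise linear curve $\tilde Y(s)$, $s\in[0,1]$, together with a continuous positive function $\tilde\mu(s)$ going from $1$ to $\epsilon$, such that
\begin{equation}\label{eq:track}
\Lambda^{-1}Y(\tilde\mu(s))\preceq\tilde Y(s)\preceq\Lambda Y(\tilde\mu(s))\quad\text{for all }s .
\end{equation}
Algorithm \ref{alg:pc} produces such a polygon with $\Lambda=(1-\beta_2)/(1-2\beta_2)$ and at most $2K(\epsilon)$ segments. Indeed, (\ref{eq:track}) holds on the predictor segments by Lemma \ref{lem:basic}(a), and then on the corrector segments by convexity.

\begin{proposition}\label{prop:segments}
Let $q\ge(48\Lambda)^2$ and $L\ge\log(32q)+(\ell+2)p\log4$. Then every $\Lambda$-tracking polygon has at least $p\ell\sqrt q/(24\Lambda)$ segments.
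\end{proposition}
\begin{proof}
Call block $j$ active when $2^{-\ell-2}\le v_j\le1/4$ on the central path. By Lemma \ref{lem:example}(b), an active block has $2q\le\zeta_j<4^{\ell+2}q$. As $\zeta_j/\zeta_{j+1}=4^{\ell+2}$, no two blocks are active for the same $\mu$. At $\mu=1$, all $v_j>1/4$. At $\mu=\epsilon$, Lemma \ref{lem:example}(c) gives $z\ge16q\,4^{(\ell+2)p}$, so all $\zeta_j\ge4^{\ell+2}q$ and all $v_j<2^{-\ell-2}$.

Hence, for each $j$ and each $i=2,\ldots,\ell+1$, there is an interval of values of $s$ on which $v_j$ goes from $2^{-i}$ to $2^{-i-1}$, staying strictly between these values in the interior. These $p\ell$ intervals have disjoint interiors. It suffices to find $\sqrt q/(24\Lambda)$ vertices of the polygon in the interior of each.

Fix one such interval. For $B\in S^2_{++}$, put
\[
\pi(B)=B_{12}/B_{11},\qquad \omega(B)=B_{22}/B_{11}-\pi(B)^2>0 .
\]
Let $B$ and $\tilde B$ be the $2\times2$ parts of block $j$ in $Y(\tilde\mu(s))$ and $\tilde Y(s)$. By Lemma \ref{lem:example}(a) and (b),
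\[
\pi(B)=e_j(v_j-a),\qquad \omega(B)\le1/z\le8e_j^24^{-i}/q .
\]
Apply the upper bound in (\ref{eq:track}) to the vector $(-\pi(B),1)^T$, and the lower bound to $(1,0)^T$. This gives
\begin{equation}\label{eq:tube}
\omega(\tilde B)+\big(\pi(\tilde B)-\pi(B)\big)^2\le\Lambda^2\omega(B)\le\varrho^2,\qquad \varrho:=\Lambda e_j2^{-i}\sqrt{8/q}.
\end{equation}
In particular, $\pi(\tilde B)$ changes by at least $e_j2^{-i-1}-2\varrho$ over the interval.

Now let $\tilde B^1,\tilde B^2$ be the ends of a linear piece within the interval. The average of $\tilde B^1/\tilde B^1_{11}$ and $\tilde B^2/\tilde B^2_{11}$ is a positive multiple of a point of this piece. At that point, $\omega$ equals
\[
\tfrac12\big(\omega(\tilde B^1)+\omega(\tilde B^2)\big)+\tfrac14\big(\pi(\tilde B^1)-\pi(\tilde B^2)\big)^2 .
\]
By (\ref{eq:tube}), $\pi(\tilde B)$ therefore changes by at most $2\varrho$ on each piece. The interval thus contains at least $e_j2^{-i-1}/(2\varrho)-1\ge\sqrt q/(12\Lambda)-1$ pieces, and at least $\sqrt q/(12\Lambda)-2\ge\sqrt q/(24\Lambda)$ interior vertices.
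\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c_0$, depending only on $\beta_2$, such that the following hold for Algorithm \ref{alg:pc}, with any choice of directions and step lengths.
\begin{enumerate}[(a)]
\item For every integer $d\ge c_0$, there are an LSDFP with three constraints and a dual strictly feasible initial iterate such that the model has a solution with defect $d$ and $\chi\le16$, and
\[
K(\epsilon)=\Omega(\sqrt d\,L)\quad\text{for all }L\ge c_0\log d .
\]
On this problem, $\limsup_k\mu_{k+1}/\mu_k\ge1-O(1/\sqrt d)$.
\item Let $\bar\chi\ge2^8$ and $c_0\log(n\bar\chi)\le L\le(n\log\bar\chi)/c_0$. Consider all SDPs of order at most $n$, and all initial iterates, for which the model has a strictly complementary solution with $\chi\le\bar\chi$. The worst-case value of $K(\epsilon)$ over this class is
\[
\Theta\big(\sqrt{n\,L\,\log\bar\chi}\big).
\]
This order is attained by an LSDFP with a dual strictly feasible initial iterate.
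\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $p=1$, $q=d$ and $a=0$. The problem then does not depend on $\ell$. Apply Proposition \ref{prop:segments} with the largest admissible $\ell$, which is $\Omega(L)$. If $\limsup_k\mu_{k+1}/\mu_k<1-t$ with $t>0$, then $\limsup_{\epsilon\to0}K(\epsilon)/L\le1/t$. Hence $t=O(1/\sqrt d)$.

(b) The upper bound follows from Theorem \ref{thm:main}(a), since $\Phi\le(n+1)\log\bar\chi$ and $L=O(n\log\bar\chi)$. For the lower bound, take
\[
\ell=\lfloor\log_2\bar\chi\rfloor-7,\qquad a=2^{-\ell-3},\qquad p=\left\lfloor\frac{L}{2(\ell+2)\log4}\right\rfloor,\qquad q=\left\lfloor\frac{n}{2p}\right\rfloor-1 .
\]
For $c_0$ large, we have $\ell=\Theta(\log\bar\chi)$, $p=\Theta(L/\ell)$, $q=\Theta(n\ell/L)$, $q\ge(48\Lambda)^2$ and $\log(32q)\le L/2$. By Lemma \ref{lem:example}(d), the problem belongs to the class. Proposition \ref{prop:segments} gives $K(\epsilon)=\Omega(p\ell\sqrt q)=\Omega(\sqrt{nL\ell})$.
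\end{proof}

\begin{remark}
Take $\bar\chi=2^8$ and $L$ proportional to $n$ in Theorem \ref{thm:lower}(b). The resulting LSDFP and initial iterate satisfy all assumptions of \cite{Sim}, and the solution is well conditioned. Yet $\Omega(L)$ iterations are needed to reach the accuracy $\epsilon=e^{-\Theta(n)}$. So any superlinear convergence on such problems may remain invisible until the duality gap is exponentially small in $n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the unmodified predictor-corrector algorithm solves the homogeneous feasibility model of any SDP in $O((1+\sqrt d)L+\sqrt{\Phi L})$ iterations. The asymptotic cost of a digit of accuracy is bounded in terms of the complementarity defect alone. The size of the problem and the initial iterate otherwise enter only through a term that grows like $\sqrt L$. The terms $\sqrt dL$ and $\sqrt{\Phi L}$ are both attained on LSDFPs. We do not know whether the damping in Theorem \ref{thm:long} can be removed, or whether similar bounds hold for nonsymmetric cones.

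\begin{thebibliography}{99}

\bibitem{ABGJ}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
{\em SIAM Journal on Applied Algebra and Geometry}, 2:140--178, 2018.

\bibitem{DNT}
A.~Deza, E.~Nematollahi, and T.~Terlaky.
How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds.
{\em Mathematical Programming}, 113:1--14, 2008.

\bibitem{DN}
P.~Dvurechensky and Y.~Nesterov.
Improved global performance guarantees of second-order methods in convex minimization.
arXiv:2408.11022, 2024.

\bibitem{KOT}
S.~Kakihara, A.~Ohara, and T.~Tsuchiya.
Curvature integrals and iteration complexities in SDP and symmetric cone programs.
{\em Computational Optimization and Applications}, 57:623--665, 2014.

\bibitem{KSS1}
M.~Kojima, M.~Shida, and S.~Shindoh.
Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs.
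{\em Mathematical Programming}, 80:129--160, 1998.

\bibitem{KSS2}
M.~Kojima, M.~Shida, and S.~Shindoh.
A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction.
{\em SIAM Journal on Optimization}, 9:444--465, 1999.

\bibitem{KSH}
M.~Kojima, S.~Shindoh, and S.~Hara.
Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices.
{\em SIAM Journal on Optimization}, 7:86--125, 1997.

\bibitem{LM}
Z.~Lu and R.~D.~C. Monteiro.
A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh-Haeberly-Overton search direction.
{\em SIAM Journal on Optimization}, 15:1147--1154, 2005.

\bibitem{LSZ}
Z.-Q. Luo, J.~F. Sturm, and S.~Zhang.
Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming.
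{\em SIAM Journal on Optimization}, 8:59--81, 1998.

\bibitem{MTY}
S.~Mizuno, M.~J. Todd, and Y.~Ye.
On adaptive-step primal-dual interior-point algorithms for linear programming.
{\em Mathematics of Operations Research}, 18:964--981, 1993.

\bibitem{MST}
A.~Mohammad-Nezhad, P.~Sampourmahani, and T.~Terlaky.
Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization.
arXiv:2611.07080, 2026.

\bibitem{Monteiro}
R.~D.~C. Monteiro.
Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions.
{\em SIAM Journal on Optimization}, 8:797--812, 1998.

\bibitem{MT}
R.~D.~C. Monteiro and T.~Tsuchiya.
A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms.
{\em Mathematical Programming}, 115:105--149, 2008.

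\bibitem{MW}
R.~D.~C. Monteiro and S.~J. Wright.
Local convergence of interior-point algorithms for degenerate monotone LCP.
{\em Computational Optimization and Applications}, 3:131--155, 1994.

\bibitem{MZ}
R.~D.~C. Monteiro and Y.~Zhang.
A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming.
{\em Mathematical Programming}, 81:281--299, 1998.

\bibitem{NT}
Y.~Nesterov and M.~J. Todd.
On the Riemannian geometry defined by self-concordant barriers and interior-point methods.
{\em Foundations of Computational Mathematics}, 2:333--361, 2002.

\bibitem{PS1}
F.~A. Potra and R.~Sheng.
On homogeneous interior-point algorithms for semidefinite programming.
{\em Optimization Methods and Software}, 9:161--184, 1998.

\bibitem{PS2}
F.~A. Potra and R.~Sheng.
A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming.
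{\em SIAM Journal on Optimization}, 8:1007--1028, 1998.

\bibitem{Sim}
C.-K. Sim.
Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems.
arXiv:2211.08215, 2022 (revised 2024).

\bibitem{SSZ}
G.~Sonnevend, J.~Stoer, and G.~Zhao.
On the complexity of following the central path of linear programs by linear extrapolation II.
{\em Mathematical Programming}, 52:527--553, 1991.

\bibitem{Tsuchiya}
T.~Tsuchiya.
Global convergence of the affine scaling methods for degenerate linear programming problems.
{\em Mathematical Programming}, 52:377--404, 1991.

\bibitem{ZS}
G.~Zhao and J.~Stoer.
Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals.
{\em Applied Mathematics and Optimization}, 27:85--103, 1993.

\end{thebibliography}

\appendix
\section{Appendix}

We prove Theorem \ref{thm:long}. The iterates may now be far from the central path, so we follow the potential of $Z^*$ along the iterates themselves. All constants below depend only on $\sigma$ and $\gamma$.

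Consider one iteration. Write $\alpha$ for its step length, and put $\eta=1-\sigma$ and $\alpha'=\alpha/(1-\alpha\eta)\in[\alpha,2\alpha]$. A subscript $+$ refers to the next iterate. Scale so that $\mu=1$ and $X=Y=V$, where $\gamma I\preceq V^2\preceq\gamma^{-1}I$. For the NT direction, (\ref{eq:newton}) becomes
\begin{equation}\label{eq:nt}
\Delta X+\Delta Y=\sigma V^{-1}-V,\qquad(\Delta X+\eta V,\ \Delta Y+\eta V)\in\M .
\end{equation}
For every $t$, this gives
\begin{equation}\label{eq:product}
\sym\big((V+t\Delta X)(V+t\Delta Y)\big)=(1-t)V^2+t\sigma I+t^2\sym(\Delta X\Delta Y).
\end{equation}
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the ranges of the scaled $X^*$ and $Y^*$. Then $\Pi_1\Pi_2=0$, and $\Pi_0=I-\Pi_1-\Pi_2$ is a projection of rank $d$. Define
\begin{gather*}
F=\Delta X+\eta V-\eta\Pi_1,\qquad G=\Delta Y+\eta V-\eta\Pi_2,\qquad \xi^2=\|F\|_F^2+\|G\|_F^2,\\
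\nu=\|V^2-I\|_F,\qquad g=1+\|\Delta X\|_2+\|\Delta Y\|_2=O(1+\xi).
\end{gather*}
The number $\nu$ depends only on the eigenvalues of $XY/\mu$, and $\|V^{\pm1}-I\|_F=O(\nu)$.

\medskip
\noindent\emph{The step length.}
Clearly $\alpha_{\max}\ge\sqrt\gamma/g$. Conversely, $\alpha_{\max}\Delta X\succeq-V$ and $\alpha_{\max}\Delta Y\succeq-V$, and the sum of these two matrices has spectral norm $O(1)$. Hence $\alpha_{\max}g=O(1)$. The real eigenvalues of a matrix lie between the extreme eigenvalues of its symmetric part. So (\ref{eq:product}) shows that the eigenvalue condition in step ($a2$) holds for all $t\le\theta\alpha_{\max}$ with $tg^2\le\sigma(1-\gamma)$. Therefore
\begin{equation}\label{eq:longstep}
\alpha'g=O(\theta),\qquad\alpha'(1+\xi^2)=\Omega(\theta).
\end{equation}

\medskip
\noindent\emph{The change in the potential.}
By (\ref{eq:nt}),
\[
F+G=\sigma(V^{-1}-I)+(2\eta-1)(V-I)+\eta\Pi_0,
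\]
so $\|F+G\|_F^2=O(\nu^2+d)$. By (\ref{eq:nt}) and (\ref{eq:M}), $\Tr((F+\eta\Pi_1)(G+\eta\Pi_2))=0$. Hence
\begin{equation}\label{eq:gain}
\Tr(\Pi_1G)+\Tr(\Pi_2F)=-\frac{\Tr(FG)}{\eta}=\frac{\xi^2-\|F+G\|_F^2}{2\eta}\ge\frac{\xi^2}{2}-O(\nu^2+d).
\end{equation}
Let $V_i$, $F_i$, $G_i$ be the compressions of $V$, $F$, $G$ to the range of $\Pi_i$. Since $Z_+/\mu_+=Z+\alpha'(\Delta Z+\eta Z)$,
\[
\Psi_+-\Psi=\log\det\big(I+\alpha'V_1^{-1/2}G_1V_1^{-1/2}\big)+\log\det\big(I+\alpha'V_2^{-1/2}F_2V_2^{-1/2}\big).
\]
For symmetric $B$ with $\|B\|_2\le1/2$, we have $\log\det(I+B)\ge\Tr B-\|B\|_F^2$. By (\ref{eq:longstep}), this applies to both terms when $\theta$ is small. As $\|V_i^{-1}-I\|_F=O(\nu)$, we obtain
\[
\Psi_+-\Psi\ge\alpha'\big(\Tr(\Pi_1G)+\Tr(\Pi_2F)-O(\nu\xi)-O(\theta\xi^2)\big).
\]
By (\ref{eq:gain}), there is thus a constant $c_1>0$ such that, for all small $\theta$,
\begin{equation}\label{eq:dPsi}
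\Psi_+-\Psi\ge\alpha'\big(\xi^2/4-c_1(\nu^2+d)\big).
\end{equation}

\medskip
\noindent\emph{The change in centrality.}
The matrices
\[
\Delta X+\eta\Pi_2=F-\eta(V-I)-\eta\Pi_0,\qquad\Delta Y+\eta\Pi_1=G-\eta(V-I)-\eta\Pi_0
\]
have Frobenius norm $O(\xi+\nu+\sqrt d)$. Since
\[
\Delta X\Delta Y=(\Delta X+\eta\Pi_2)\Delta Y-\eta\Pi_2(\Delta Y+\eta\Pi_1),
\]
we get $\|\Delta X\Delta Y\|_F=O(g(\xi+\nu+\sqrt d))$. By (\ref{eq:product}), the symmetric part of $X_+Y_+/\mu_+-I$ is $(1-\sigma\alpha')(V^2-I)+\alpha\alpha'\sym(\Delta X\Delta Y)$. Hence (\ref{eq:trace}) and (\ref{eq:longstep}) give
\[
\nu_+\le(1-\sigma\alpha')\nu+\sigma\alpha'\,O\big(\theta(\xi+\nu+\sqrt d)\big).
\]
By convexity of the square, there is a constant $c_2$ with
\begin{equation}\label{eq:dnu}
\nu_+^2\le(1-\sigma\alpha')\nu^2+c_2\theta^2\alpha'(\xi^2+\nu^2+d).
\end{equation}

\medskip
\noindent\emph{Summation.}
Choose $\theta_0$ so small that (\ref{eq:dPsi}) holds for $\theta\le\theta_0$ and $2c_1c_2\theta_0^2/\sigma\le\min\{1/8,c_1\}$. By (\ref{eq:dPsi}) and (\ref{eq:dnu}), each iteration increases $\Psi-(2c_1/\sigma)\nu^2$ by at least $\alpha'(\xi^2/8-2c_1d)$. Initially $\nu=0$, so by Lemma \ref{lem:pot} the total increase over any number of iterations is at most $\Phi$.

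Suppose that $\mu_{K-1}>\epsilon$. Each iteration multiplies $\mu$ by $1-\alpha\eta\ge1/2$, so $\sum_{k<K}\alpha_k'\le2(L+\log2)/\eta=O(L)$. Together with (\ref{eq:longstep}), this gives
\[
\Omega(\theta K)\le\sum_{k<K}\alpha_k'(1+\xi_k^2)\le8\Phi+(1+16c_1d)\sum_{k<K}\alpha_k'=O\big(\Phi+(1+d)L\big),
\]
which proves Theorem \ref{thm:long}. \qed

\end{document}
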